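# DISTANCE TO UNSOLVABILITY OF RANDOM SOLVABLE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add Gaussian noise of level $\sigma\le 1/2$ to a linear program with $n$ variables, $m\ge n$ constraints, and data of norm at most one, and condition on the outcome being solvable. We prove that the outcome is within distance $r$ of unsolvability with probability at most $Cm^3n^5\,r\,(\Delta^2+\sigma^2\ln(1/\sigma))/\sigma^4$, where $\Delta$ bounds the distance from the nominal program to solvability. For $n\ge2$, $m\ge n+3$, and small $\sigma$, we construct programs that attain this order in $r$, $\Delta$, and $\sigma$, including the logarithm. In these dimensions the worst-case exponent of $1/\sigma$ is therefore exactly four, whereas exponent one suffices without conditioning. The primal and dual distances to ill-posedness both vanish at our examples, so they cannot take the place of $\Delta$. The upper bound comes from a volume inequality for the boundary layer of the solvable set, whose constant does not depend on $m$.

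**Key words.** distance to ill-posedness, solvability, smoothed analysis, linear programming

**AMS subject classifications.** 90C05, 90C31, 65F35, 52A22

**1. Introduction.** The distance to ill-posedness controls the sensitivity of a linear program and the work needed to solve it [10], [11]. Ill-posed instances are common in practice [9], but smoothed analysis [13] shows that a little noise makes any program well-posed with high probability [7]. The noise may achieve this, however, by making the program stably inconsistent or stably unbounded. This paper concerns the outcomes that do have optimal solutions. In the terminology of [12], we consider perturbations that preserve a property, namely solvability.

We deal with problems in $\mathbb R^n$ of the form

$$\pi:\qquad \text{Inf } c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T. \tag{1}$$

They form a space $\Pi$, and those having an optimal solution form the subset $\Pi_s$. Using Euclidean norms in $\mathbb R^n$ and $\mathbb R^{n+1}$, put

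$$\|\pi\|:=\max\Big\{\|c\|,\ \sup_{t\in T}\|(a_t,b_t)\|\Big\},\qquad \delta(\pi_1,\pi):=\|\pi_1-\pi\|,\qquad \rho(\pi):=\delta(\pi,bd(\Pi_s)).$$

Unless stated otherwise, $T=\{1,\dots,m\}$ with $m\ge n$.

Cánovas, López, Parra, and Toledo [4] expressed $\rho(\pi)$, for solvable $\pi$, through two convex sets built from the coefficients. They also showed that their expression gives the distance to solvability of many, but not all, unsolvable problems. We ask how large their expression can be guaranteed to be for a typical solvable problem near a given one. The answer is governed by the distance from the given problem to solvability.

Unconditional estimates do not answer this question, because solvability can be very unlikely. Even for centered Gaussian data, sign symmetry makes each basis optimal with probability $2^{-m}$, so $\Pi_s$ has probability $\binom mn2^{-m}$.

Section 2 recalls what we need from [4], and section 3 states the main result. Section 4 proves the volume inequality. Section 5 finds a large ball of solvable problems near any point of $cl(\Pi_s)$ and completes the upper bound. Section 6 contains the examples and the matching lower bound. Section 7 compares the results with earlier probabilistic analyses.

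**2. Preliminaries.** Write $a_0:=-c$ and $T_0:=T\cup\{0\}$, and associate with $\pi$ the sets

$$Z:=conv\{a_t,\ t\in T_0\},\qquad H:=conv\{(a_t,b_t),\ t\in T\}+\mathbb R_+(0_n,-1).$$

The set $Z$ is called $Z^-$ in [4]. A probability vector $y$ on $T_0$ with $\sum_t y_ta_t=0_n$ will be called a *weight vector* of $\pi$.

PROPOSITION 1 (see [4]). *Let $T$ be arbitrary and $\|\pi\|<\infty$.*

(i) *$\pi\in int(\Pi_s)$ if and only if $0_{n+1}\notin cl(H)$ and $0_n\in int(Z)$.*

(ii) *One has*
$$\rho(\pi)\ge\min\{d(0_{n+1},bd(H)),\ d(0_n,bd(Z))\}, \tag{2}$$
*with equality if $\pi\in cl(\Pi_s)$.*

(iii) *If $\pi$ is consistent and $0_n\in Z$, then $\pi\in cl(\Pi_s)$.*

(iv) *The consistent problems with $c\in cone\{a_t,\ t\in T\}$ are dense in $cl(\Pi_s)$.*

Statement (i) combines Propositions 2 and 3 of [4], statement (ii) combines its Theorems 2 and 5, and (iv) follows from its Proposition 11. For (iii), lower all the $b_t$ slightly and apply its Proposition 3. The two terms in (2) are the primal and dual distances to ill-posedness.

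For $p=(v,\beta)\in\mathbb R^{n+1}$, let $\langle p\rangle\in\Pi$ have $a_0=v$ and all rows equal to $p$. Then $\|\langle p\rangle\|=\|p\|$, and the sets associated with $\pi-\langle p\rangle$ are $Z-v$ and $H-p$.

For finite $T$ we identify $\Pi$ with $\mathbb R^D$, where $D=m(n+1)+n$. Its Euclidean norm satisfies $|\pi|\le\sqrt{m+1}\,\|\pi\|$. The set $\Pi_s$ is semialgebraic, so its boundary has measure zero.

Each problem can be written uniquely as $\pi'-\langle p\rangle$, where $\pi'$ has $a_0=0_n$ and $b_1=0$. This change of variables preserves volume. The *fiber* of $X\subset\Pi$ over $\pi'$ is $X[\pi']:=\{p\mid\pi'-\langle p\rangle\in X\}$. With $\mathcal H^j$ denoting Hausdorff measure, we write

$$vol(X)=\int\mathcal H^{n+1}(X[\pi'])\,d\pi',\qquad area(X):=\int\mathcal H^{n}(X[\pi'])\,d\pi'.$$

For almost every $\pi'$ the points $a_t$, $t\in T_0$, are in general position, so that $Z$ is an $n$-dimensional simplicial polytope.

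The letter $C$ denotes positive constants that may change from line to line. They are absolute in sections 4, 5, and 7.

**3. Distance to unsolvability under random perturbations.** Let $0<\sigma\le1/2$ and $0\le\Delta\le1$. A nominal problem $\bar\pi$ is *admissible* if

$$\|\bar\pi\|\le1\quad\text{and}\quad\delta(\bar\pi,\Pi_s)\le\Delta.$$

The zero problem is solvable, so the second condition is automatic when $\Delta=1$. The random problem $\pi$ is obtained by adding independent $N(0,\sigma^2)$ variables to all the coefficients of $\bar\pi$. Put

$$\Theta:=\frac{\Delta^2+\sigma^2\ln(1/\sigma)}{\sigma^4}.$$

THEOREM 1. (i) *There is an absolute constant $C$ such that, for $m\ge n\ge1$, every admissible $\bar\pi$, and every $r>0$,*
$$\mathbb P(\rho(\pi)\le r\mid\pi\in\Pi_s)\le Cm^3n^5\,r\,\Theta .$$

(ii) *Let $n\ge2$ and $m\ge n+3$. There are $\sigma_0,C_0>0$, depending only on $m$ and $n$, with the following property. For all $\sigma\le\sigma_0$ and $\Delta\in[0,1]$, some admissible $\bar\pi$ satisfies*
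$$\mathbb P(\rho(\pi)\le r\mid\pi\in\Pi_s)\ge\frac{\min\{1,r\Theta\}}{C_0}\ \text{ for all }r>0,\qquad \mathbb E[\rho(\pi)\mid\pi\in\Pi_s]\le\frac{C_0}{\Theta}.$$
*Moreover, both distances on the right-hand side of* (2) *vanish at this $\bar\pi$.*

Part (i) is proved in section 5 and part (ii) in section 6.

COROLLARY 1. *Fix $n\ge2$ and $m\ge n+3$. Uniformly in $\sigma\le\sigma_0$ and $\Delta\in[0,1]$,*
$$\sup_{\bar\pi\ \mathrm{admissible}}\mathbb E\big[\ln(1/\rho(\pi))\mid\pi\in\Pi_s\big]=\ln\Theta+O(1).$$
*This equals $4\ln(1/\sigma)+O(1)$ for $\Delta=1$, and $2\ln(1/\sigma)+\ln\ln(1/\sigma)+O(1)$ for $\Delta=0$.*

*Proof.* A tail bound $\mathbb P(\rho\le r)\le Mr$ integrates to $\mathbb E\ln(1/\rho)\le\ln M+1$. The reverse estimate follows from Theorem 1(ii) and Jensen's inequality. □

*Remark* 1. The examples in [4, sect. 5] show that (2) can be strict at an unsolvable problem. By Theorem 1, this gap affects the conditioning of the solvable problems nearby. Two nominal problems at which both terms of (2) vanish can have noise exponents two and four, respectively.

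**4. The boundary layer of the solvable set.** For $E\subset\Pi$, let $E_\varepsilon:=\{\pi\mid\delta(\pi,E)\le\varepsilon\}$.

THEOREM 2. *Let $E\subset\{\pi\mid\|\pi\|\le R\}$ be semialgebraic, and let $0<\varepsilon\le R/n$. For every $r>0$,*
$$vol\{\pi\in E\cap\Pi_s\mid\rho(\pi)\le r\}\le Cn^{5/2}\,\frac{rR}{\varepsilon^2}\,vol(\Pi_s\cap E_\varepsilon).$$

The right-hand side involves only the volume of *solvable* problems, however small that is.

By homogeneity we take $R=1$, and we put $k:=\varepsilon/25$. All problems used in this section lie in $E_\varepsilon$, so they have norm at most $2$. The first lemma reduces the estimate to the part of the boundary where dual consistency is lost,

$$\Gamma:=\{\pi\mid0_{n+1}\notin H,\ 0_n\in bd(Z)\}.$$

LEMMA 1. *For $0<r\le k$,*
$$vol\{\pi\in E\cap\Pi_s\mid\rho(\pi)\le r\}\le2r\,area(\Gamma\cap E_k)+\frac rk\,vol(\Pi_s\cap E_k).$$

*Proof.* We work in one fiber and omit $[\pi']$ from the notation. Let $H$ and $Z$ be the sets of $\pi'$, and let $Q:=Z\times\mathbb R$. By Proposition 1, the fiber of $int(\Pi_s)$ is $G:=int(Q)\setminus H$, and on it $\rho=\min\{d(p,H),d(p,bd(Q))\}$. The fiber of $\Gamma$ is $bd(Q)\setminus H$.

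First consider the points $p\in G\cap E$ with $\rho\le r$ and $d(p,bd(Q))<d(p,H)$. A nearest point of $bd(Q)$ belongs to $\Gamma\cap E_k$, and $p$ lies on the inner facet normal at that point. These points therefore have volume at most $r\,\mathcal H^n(\Gamma\cap E_k)$.

The remaining points lie in the sets $Y_s:=\{p\in G\cap E\mid d(p,H)=s\}$, $0<s\le r$. Let $P_s$ be the metric projection onto the convex set $\{d(\cdot,H)\le s\}$. It is 1-Lipschitz, so it does not increase $\mathcal H^n$. From $p\in Y_s$, move at unit speed directly away from the nearest point of $H$. At time $\tau$ the moving point is at distance $s+\tau$ from $H$, and $P_s$ maps it to $p$.

Let $Y_s'$ consist of those $p$ for which this motion meets $bd(Q)$ by time $k$. Then $Y_s'\subset P_s(\Gamma\cap E_k)$, and for every $\tau\in(0,k)$,
$$Y_s\setminus Y_s'\subset P_s\big(G\cap E_k\cap\{d(\cdot,H)=s+\tau\}\big).$$
Average over $\tau$ and apply the coarea formula to $d(\cdot,H)$, whose gradient has norm one outside $H$. This gives
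$$\mathcal H^n(Y_s)\le\mathcal H^n(\Gamma\cap E_k)+k^{-1}\mathcal H^{n+1}(G\cap E_k).$$
Now integrate over $s$, again using the coarea formula, and then over $\pi'$. □

Next we thicken $\Gamma$ into a layer of problems that are nearly consistent. Let $u$ be one of the $2n$ vectors $\pm e_i$. Define $X_u$ as the set of problems for which there are $x\in\mathbb R^n$ and a weight vector $y$ such that

$$u'x=1,\qquad a_t'x\ge-k^2\ \text{ for all }t\in T_0, \tag{3}$$

and at least one of the following holds:

$$\text{(I)}\ \ y_0\ge k,\qquad\qquad\text{(II)}\ \ \sum_{t\in T}y_tb_t\le-k.$$

LEMMA 2. $\ area(\Gamma\cap E_k)\le4\sqrt n\,(n+1)\,k^{-2}\sum_u vol(X_u\cap E_{8k})$.

*Proof.* After discarding a set of area zero, we may assume that the $a_t$ are in general position and that $0_n$ lies in the relative interior of a facet of $Z$. The weight vector $y$ is then unique and has exactly $n$ positive entries.

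If $y_0>0$, replace $\pi$ by $\pi-\langle2ka_0,0\rangle$. In each fiber this contracts the facet toward its vertex $a_0$. It multiplies area by $(1-2k)^{n-1}\ge1/2$ and produces $y_0\ge2k$.

If $y_0=0$, then $\sum_{t\in T} y_tb_t<0$, because $0_{n+1}\notin H$. Replace $\pi$ by $\pi-\langle0_n,2k\rangle$. This preserves area and produces $\sum_{t\in T} y_tb_t\le-2k$.

The two images are disjoint, and their union $\Gamma'\subset E_{5k}$ satisfies $area(\Gamma\cap E_k)\le2\,area(\Gamma')$.

Cover $\Gamma'$ by the sets $\Gamma'_{u,j}$ defined by two conditions: the inner facet normal $x$ satisfies $u'x\ge\|x\|/\sqrt n$, and $j$ is the least index with $y_j=0$. Thus $j\in\{0,\dots,n\}$. We normalize $x$ by $u'x=1$.

Let $\nu_u(X)$ be defined like $area(X)$, but with each fiber first projected orthogonally along $(u,0)$. This is the Lebesgue measure of the image of $X$ in $\Pi/\mathbb R\langle u,0\rangle$, so it is invariant under all translations of $\Pi$. The projection is injective on the facets with $u'x>0$, and it divides their measure by $\|x\|$. Hence
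$$area(\Gamma'_{u,j})\le\sqrt n\,\nu_u(\Gamma'_{u,j})=\sqrt n\,\nu_u(S),$$
where $S$ is the translate of $\Gamma'_{u,j}$ obtained by adding $ku$ to $a_j$. Problems in $S$ keep their facet, their $x$, and their $y$, and they satisfy $a_j'x\ge k$.

Now sweep out the problems
$$\pi-\langle\theta a_j,0\rangle,\qquad\pi\in S,\quad0\le\theta\le k^2/(a_j'x).$$
Since $\theta\le k$, they lie in $E_{8k}$. They satisfy (3) and have the weight vector $(1-\theta)y+\theta e_j$. This vector satisfies (I) if $j\ne0$ and (II) if $j=0$. So the swept set is contained in $X_u\cap E_{8k}$.

In a fiber, the sweep takes place in the pyramids with apex $a_j$ over the facets, and these have disjoint interiors. A piece of $S$ of measure $h$ over one facet sweeps out the volume
$$h\,\frac{a_j'x}{\|x\|}\int_0^{k^2/(a_j'x)}(1-\theta)^{n-1}d\theta\ \ge\ \frac{k^2}{2}\,\frac h{\|x\|}.$$
Therefore $vol(X_u\cap E_{8k})\ge k^2\nu_u(S)/2$. Summing over $u$ and $j$ proves the lemma. □

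The last lemma restores consistency at the price of a constant factor in volume.

LEMMA 3. $\ vol(X_u\cap E_{8k})\le6\,vol(\Pi_s\cap E_{25k})$.

*Proof.* Let $X$ be the part of $X_u\cap E_{8k}$ corresponding to one of the two alternatives. For (I), put $g_0:=-1$ and $g_t:=0$, $t\in T$. For (II), put $g_0:=0$ and $g_t:=b_t$, $t\in T$. In both cases
$$\gamma:=-\sum_{t\in T_0}y_tg_t\in[k,2].$$
Let $U:=\langle u,0\rangle$, and let $\Phi_\theta$ replace each $a_t$, $t\in T_0$, by $a_t+\theta g_tu$. This affine map preserves volume and commutes with translations along $U$.

For $\pi\in X$ and $\theta\in\{2k,4k\}$, put $\pi^\theta:=\Phi_\theta\pi+\theta\gamma U$. Then $y$ is a weight vector of $\pi^\theta$, and (3) gives
$$(a_t^\theta)'x\ge-k^2+\theta g_t+\theta k>\theta g_t,\qquad t\in T.$$
So a positive multiple of $x$ is feasible for $\pi^\theta$: a large multiple in case (I), and $x/\theta$ in case (II). This point stays feasible when a positive multiple of $U$ is added to $\pi^\theta$.

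Take two problems $\pi_1$ and $\pi_2=\pi_1+sU$ of $X$, with $s\ge0$. Averaging (3) for $\pi_1$ against the weight vector of $\pi_2$ shows that $s\le k^2$. We have
$$\pi_2^\theta-\pi_1^\theta=s(\theta)U,\qquad s(\theta):=s+\theta(\gamma_2-\gamma_1).$$
Every problem on the segment between $\pi_1^\theta$ and $\pi_2^\theta$ is consistent, by the preceding paragraph. It also has $0_n\in Z$, since this condition is convex along lines parallel to $U$. Finally, it is within $4\theta+k^2\le17k$ of $\pi_1$. By Proposition 1(iii), the segment lies in $W:=cl(\Pi_s)\cap E_{25k}$.

Since $s=2s(2k)-s(4k)$, every line $\ell$ parallel to $U$ satisfies
$$length(X\cap\ell)\le diam(X\cap\ell)\le2\,length(W\cap\Phi_{2k}\ell)+length(W\cap\Phi_{4k}\ell).$$
Integration over these lines gives $vol(X)\le3\,vol(W)$. Adding the two alternatives completes the proof. □

*Proof of Theorem* 2. For $r>k$ the inequality is trivial once $C\ge25$. For $r\le k$, Lemmas 1–3 bound its left-hand side by
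$$\big(96\,n^{3/2}(n+1)\,k^{-2}+k^{-1}\big)\,r\,vol(\Pi_s\cap E_\varepsilon).\qquad\square$$

**5. The upper bound.** To apply Theorem 2 we need a lower estimate for $\mathbb P(\Pi_s)$, although only its logarithm will matter. It comes from the next result, which also covers semi-infinite problems.

THEOREM 3. *Let $T$ be any set with at least $n$ elements. If $\pi\in cl(\Pi_s)$, $\|\pi\|\le R$, and $0<\varepsilon\le R$, then some $\pi_1\in\Pi_s$ satisfies*
$$\delta(\pi,\pi_1)\le\varepsilon\quad\text{and}\quad\rho(\pi_1)\ge\frac{\varepsilon^2}{5400\,nR}.$$

*Proof.* Take $R=1$ and put $k:=\varepsilon/30$. We begin with some arbitrarily small changes, of total size at most $k$.

By Proposition 1(iv), we may assume that $\pi$ is consistent and that $c$ is a nonnegative combination of finitely many $a_t$. Extend the corresponding rows to a fine finite net of all the rows, with at least $n$ members. Replace every other row by a copy of a nearby member, and perturb copies alike from now on. Copies do not affect $H$ or $Z$, so we may assume that $T$ is finite.

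Let $(x,\lambda)$ be a primal-dual optimal pair. It remains optimal if we add $(d_t,d_t'x)$ to each row and $\sum\lambda_td_t$ to $c$, for any vectors $d_t$. Hence we may assume that the $a_t$ span $\mathbb R^n$. We can then choose $(x,\lambda)$ so that $\lambda$ is supported on a set $B$ of $n$ constraints active at $x$.

*Step* 1. Put $\Lambda:=\sum\lambda_t$ and $N:=\min\{\|x\|,\Lambda\}$. We arrange that $N\le1/k$. If $N>1/k$, let
$$d_t:=\Big(b_t-\frac{c'x}{\Lambda}\Big)\frac{x}{\|x\|^2}+\frac c\Lambda,\qquad t\in T.$$
Since $c'x=\sum\lambda_tb_t$, we have $d_t'x=b_t$, $\sum\lambda_td_t=c$, and $\|d_t\|\le6/N$. Replace $a_t$ by $a_t+(kN-1)d_t$, and $(x,\lambda)$ by $(x,\lambda)/(kN)$. This preserves the optimality conditions and the active set, and it costs at most $6k$.

*Step* 2. The vector $y:=(1,\lambda)/(1+\sum\lambda_t)$ is a weight vector. Let $p$ be the mean of the rows in $B$. Subtract $\langle kp\rangle$ from the problem, and replace $y$ by $(1-k)y+(k/n)\mathbf 1_B$. This costs at most $3k$ and leaves the slacks at $x$ unchanged. Now $y_t\ge k/n$ on $B$, and either $\|x\|\le1/k$ or $y_0\ge k/4$.

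*Step* 3. Let $z:=(x,-1)/\|(x,-1)\|$, and call $(a_t,b_t)'z$ the margin of row $t$. We make all margins at least $4k^2$ while keeping $y$. If $\|x\|\le1/k$, lower every $b_t$ by $8k$. Otherwise add $4k^2z$ to every row, and restore $\sum y_ta_t=0_n$ by moving $a_0$ by at most $4k^2/y_0\le16k$.

*Step* 4. Put $\eta:=k^2/n$. Add $(\eta/y_t)z$ to each row $t\in B$, and then subtract $\langle k^2z\rangle$. This keeps $y$ and costs at most $2k$. All margins are now at least $3k^2$, and those in $B$ are at least $3k^2+\eta/y_t$.

*Step* 5. Let $Q$ be the $n\times(n+1)$ matrix with columns $a_0$ and $y_ta_t$, $t\in B$. It annihilates $\zeta:=(y_0,1,\dots,1)$. Add $\eta$ to each singular value of its restriction to $\zeta^\perp$, keeping $Q\zeta=0$. Each column moves by at most $\eta$, so all margins remain at least $3k^2$.

For $\|v\|\le\eta$, let $\xi\in\zeta^\perp$ solve $Q\xi=v$. Then $\|\xi\|\le1$. If $\xi_0\ge0$, the identity $v=Q(\zeta+\xi)$ writes $v$ as a nonnegative combination of the $a_t$ with total weight at most $3$. As $0_n\in Z$, this gives $v/3\in Z$.

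Since $\xi_0$ is linear in $v$, the set $Z$ contains a half-ball of radius $\eta/3$. It therefore contains a ball of radius $\eta/6$ whose center $v_0$ has norm $\eta/6$. Subtract $\langle v_0,0\rangle$ to obtain $\pi_1$. The whole step costs at most $2k$.

The total cost is at most $30k$. The margins of $\pi_1$ are at least $2k^2$, and the last coordinate of $z$ is negative, so $d(0_{n+1},H)\ge2k^2$. Proposition 1 gives $\pi_1\in\Pi_s$ and $\rho(\pi_1)\ge\eta/6$. □

*Proof of Theorem* 1(i). Let $\mathcal B(q):=\{\pi\mid|\pi-\bar\pi|^2\le\sigma^2q\}$ and $V(q):=vol(\Pi_s\cap\mathcal B(q))$. With a normalizing constant $\gamma$, every measurable $X$ satisfies
$$\mathbb P(X)=\gamma\int_0^\infty vol(X\cap\mathcal B(q))\,e^{-q/2}dq .$$
Apply Theorem 2 with
$$E=\mathcal B(q),\qquad R=1+\sigma\sqrt{q+1},\qquad\varepsilon=\frac{\sigma}{2\sqrt{n(m+1)(q+1)}}.$$
Then $\varepsilon\le R/n$ and $E_\varepsilon\subset\mathcal B(q+1)$. Integrating and shifting $q$ by one, we get
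$$\mathbb P(\rho\le r\mid\Pi_s)\le Cmn^{7/2}\,r\,\sigma^{-2}\,\mathbb E\big[Y+\sigma Y^{3/2}\big], \tag{4}$$
where $Y$ has density $\gamma V(q)e^{-q/2}/\mathbb P(\Pi_s)$.

This density is at most $1/\mathbb P(\Pi_s)$ times the $\chi^2_{D+2}$ density. Hence $\mathbb Ee^{Y/4}\le2^{D/2+1}/\mathbb P(\Pi_s)$. By Markov's inequality,
$$\mathbb EY\le CM\quad\text{and}\quad\mathbb EY^{3/2}\le CM^{3/2},\qquad\text{where }M:=D+\ln\frac1{\mathbb P(\Pi_s)}.$$

Apply Theorem 3, with $R=2$ and $\varepsilon=\sigma$, to a point of $cl(\Pi_s)$ nearest to $\bar\pi$. It provides a cube of side $\sigma^2/(Cn^{3/2})$ in $\Pi_s$ on which $|\pi-\bar\pi|\le\sqrt{m+1}\,(\Delta+2\sigma)$. Consequently,
$$M\le D+\frac{(m+1)(\Delta+2\sigma)^2}{2\sigma^2}+D\ln\frac{Cn^{3/2}}\sigma\le Cmn\ln(2n)\,\sigma^2\Theta .$$
Since $\sigma^4\Theta\le2$, we also have $\sigma^2M\le Cmn\ln(2n)$. So the right-hand side of (4) is at most $Cm^{5/2}n^5(\ln 2n)^{3/2}\,r\Theta\le Cm^3n^5\,r\Theta$. □

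**6. Examples and the lower bound.** The first two examples show that $\Pi_s$ has quadratic cusps.

*Example* 1. Let $m=n\ge2$, $a_0=\dots=a_{n-1}=e_1$, $a_n=0_n$, and $b_t=0$ for all $t$. This problem lies in $cl(\Pi_s)$ by Proposition 1(iii). For a problem in $int(\Pi_s)$ within distance $\varepsilon$ of it, $Z$ is a simplex. The first coordinate of $\sum y_ta_t=0_n$ gives $\sum_{t<n}y_t\le\varepsilon$, so $y_t\le\varepsilon/n$ for some $t<n$. The vertex $a_t$ is within $2\varepsilon$ of the opposite facet, and therefore $\rho\le2\varepsilon^2/n$. Thus only the numerical constant in Theorem 3 can be improved.

*Example* 2. Consider the problem in $\mathbb R$
$$\text{Inf }-x\quad\text{s.t.}\quad0x\ge0,\quad0x\ge1,\quad x\ge0 .$$
It is a variant of the one in [4, Remark 4], and the trivial first constraint places it in $cl(\Pi_s)$. Take a solvable problem within distance $\varepsilon\le1/4$. Its last two constraints force $a_2>0$ and $x\ge b_2/a_2$. Boundedness then forces $a_1<0$, $b_1<0$, and $b_1/a_1\ge b_2/a_2$. Raising $a_1$ to zero makes the problem unbounded, so
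$$\rho\le|a_1|\le\tfrac43\,a_2|b_1|\le\tfrac43\,\varepsilon^2 .$$

The lower bound uses the product $a_2|b_1|$. If the nominal values of $a_2$ and $b_1$ have the wrong signs and size $\omega$, conditioning confines both to the scale $\sigma^2/\omega$. Then $\rho$ has scale $\sigma^4/\omega^2$. To produce the logarithm, we add a constraint that moves the nominal problem into $cl(\Pi_s)$ but creates very few new solvable outcomes.

*Proof of Theorem* 1(ii). Fix a sufficiently small $\kappa>0$, depending only on $n$. Constants in $O(\cdot)$ depend only on $n$, and not on $\kappa$. The constants $C$ may depend on $m$, $n$, and $\kappa$. Put
$$\omega:=\max\Big\{\sigma\sqrt{\tfrac15\ln(1/\sigma)},\ \kappa^3\Delta\Big\},\qquad w:=\frac\omega\kappa,\qquad K:=\frac\omega\sigma,\qquad\tau:=\frac{\sigma^2}\omega .$$
We choose $\sigma_0$ so small that $\omega\le\kappa^3$ and $K$ is large. Note that
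$$\tau^{-2}\ge\Theta/C,\qquad\sigma\ge e^{-5K^2},\qquad w^2\le\kappa\omega .$$

*Step* 1: *the nominal problem.* Write $s:=x_3+\dots+x_n$, with $s=0$ if $n=2$. The problem $\bar\pi$ minimizes $-x_1$ subject to the sign constraints $x_2,\dots,x_n\ge0$ and
$$\begin{array}{lrcl}
(\mathrm R1)&w^2x_1-w(x_2+s)&\ge&\omega,\\
(\mathrm R2)&-\omega x_1+\kappa(x_2-s)&\ge&1/2,\\
(\mathrm R3)&20\omega x_1-\kappa(x_2+s)&\ge&1/2,\\
(\mathrm R4)&-w^2x_1+w(x_2-s)&\ge&-\omega .
\end{array}$$
We include (R4) only if $\omega>\kappa^3\Delta$, in which case $\sigma=e^{-5K^2}$. We repeat (R3) until there are $m$ constraints. Every statement about (R3) below refers to each copy. Clearly $\|\bar\pi\|\le1$.

The vector $(1,w,0,\dots,0)$ has nonnegative product with every $a_t$, $t\in T_0$. Also, (R1), (R2), and the sign constraints have a nonnegative combination of the form $0_n'x\ge\beta$ with $\beta>0$. Hence $0_n\in bd(Z)$ and $0_{n+1}\in bd(H)$.

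We check admissibility with Proposition 1(iii).

- Suppose that (R4) is present. Any increase of the first coefficient of (R2) makes the system consistent: take $x_2=wx_1-\kappa$, $x_3=\dots=x_n=0$, and $x_1$ large. The rows (R1), (R4), and the sign constraints still give $0_n\in Z$. So $\bar\pi\in cl(\Pi_s)$.
- Suppose that (R4) is absent. Replacing (R1) by $0_n'x\ge0$ gives $0_n\in Z$ and a consistent system, now with $x_2=2wx_1$. So $\delta(\bar\pi,\Pi_s)\le\sqrt n\,w\le\Delta$.

*Step* 2: *new coordinates.* Let $\mathcal G$ be the event that no coefficient moves by more than $10\omega$. Its complement has probability at most $Ce^{-50K^2}$. Let $\mathcal F$ consist of all the coefficients except the $x_1$-coefficients and the right-hand sides of (R1)–(R4). Let $\mathcal G_0\supset\mathcal G$ be the event that no coefficient in $\mathcal F$ moves by more than $10\omega$.

On $\mathcal G_0$, use as coordinates $x_1$ and the slacks $\eta_2,\dots,\eta_n$ of the perturbed sign constraints. The coefficients of this affine substitution differ from those of the identity by $O(\omega)$. In the new form of (R$i$), the coefficient of $\eta_j$ is $1+O(\kappa)$ times the nominal coefficient of $x_j$. In particular, it has the same sign and agrees with it within a factor of two.

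Denote the new $x_1$-coefficient and right-hand side of (R$i$) by $\alpha_i$ and $\beta_i$. They differ from the old ones by $\mathcal F$-measurable amounts. These amounts are $O(w\omega)$ for $i=1,4$ and $O(\kappa\omega)$ for $i=2,3$. Given $\mathcal F$, the $\alpha_i$ and $\beta_i$ are therefore independent normal variables of variance $\sigma^2$. Their means are within $\omega/2$ of the nominal values, and the means of $\alpha_1$ and $\alpha_4$ are $O(w^2)$.

Let $p$ be the conditional joint density of $(\alpha_1,\alpha_2,\beta_1)$ at the origin, and put $\bar p:=\mathbb E[p\,\mathbf 1_{\mathcal G_0}]$. The three means have absolute values at most $\omega$, $3\omega/2$, and $3\omega/2$. Hence
$$\bar p\,\tau^4\ge\sigma K^{-4}e^{-3K^2}/C. \tag{5}$$

*Step* 3: *the solvable outcomes in $\mathcal G$.* On $\mathcal G$ we have
$$|\beta_1|,|\beta_4|\le12\omega,\qquad\beta_2,\beta_3\ge1/4,\qquad0<\alpha_3\le31\omega .$$
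By (R3), every feasible point satisfies
$$x_1\ge\frac1{124\,\omega},\qquad\sum_j\eta_j\le62\,w\,x_1. \tag{6}$$
The objective is then at most $-x_1/2$ on the feasible set. So the problem is solvable exactly when this set is nonempty and bounded.

Suppose that this is the case. Setting $\eta_3=\dots=\eta_n=0$ preserves feasibility. Let $(x^*,\eta^*)$ be a rightmost point of the resulting polygon in the $(x_1,\eta_2)$-plane. Some upper and some lower bounding line for $\eta_2$ pass through this point, with the upper line having the smaller slope. Since $x^*>0$, the upper line has the larger intercept at $x_1=0$. The intercepts are as follows.

| Constraint | Type of bound | Intercept |
|---|---|---|
| (R1) | upper | in $[-24\kappa,24\kappa]$ |
| (R3) | upper | at most $-1/(8\kappa)$ |
| $\eta_2\ge0$ | lower | $0$ |
| (R2) | lower | at least $1/(8\kappa)$ |
| (R4) | lower | in $[-24\kappa,24\kappa]$ |

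Thus the upper line is (R1), and the lower line is $\eta_2=0$ or (R4). We claim that one of the following holds:

(A) $\alpha_2>0>\beta_1$ and $\rho(\pi)\le-\alpha_1\le4\alpha_2|\beta_1|$;

(B) (R4) is present, and $|\alpha_1|$, $|\alpha_4|$, and $\rho(\pi)$ are at most $C\omega^2$.

Suppose that the lower line is $\eta_2=0$, and that (R4) is absent or $\alpha_4\ge0$. Then $\alpha_1<0$, $\beta_1<0$, and $x^*=\beta_1/\alpha_1$, while (R2) gives $\alpha_2x^*\ge1/4$. Raising $\alpha_1$ to zero makes the half-line $\{x_1\ge x^*,\ \eta=0\}$ feasible. This proves (A).

Otherwise, either (R4) is active, or $\eta^*=0$ and $\alpha_4<0$. In both cases $|\alpha_i|x^*\le|\beta_i|+2w\eta^*$ for $i=1,4$, so (6) gives $|\alpha_i|\le C\omega^2$. Raise $\alpha_1$ and $\alpha_4$ by $12\omega/x^*\le C\omega^2$. The point $(x^*,\eta^*)$ stays feasible and becomes a recession direction as well. This proves (B).

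*Step* 4: *upper estimates.* We show that
$$\mathbb E\big[\rho^j\,\mathbf 1_{\Pi_s}\big]\le C\,\bar p\,\tau^{4+2j},\qquad j=0,1. \tag{7}$$
In case (A), write $a=\alpha_2$ and $b=-\beta_1$. Both have conditional means at most $-\omega/2$, and $|\alpha_1|\le48\omega a\le a/4$. The conditional joint density is therefore at most
$$p\,\exp\Big(-\frac{a+b}{2\tau}+\frac{|\alpha_1|}\tau\Big)\le p\,\exp\Big(-\frac{a+b}{4\tau}\Big).$$
So (A) contributes at most
$$\bar p\int_0^\infty\!\!\int_0^\infty(4ab)^{1+j}e^{-(a+b)/(4\tau)}\,da\,db=C\,\bar p\,\tau^{4+2j}.$$

Case (B) has probability at most $C(\omega^2/\sigma)^2$. Since $\omega=K^2\tau$, it contributes at most $CK^8\sigma^2\tau^{2j}$. It occurs only when $\sigma=e^{-5K^2}$, so (5) bounds this contribution by the right-hand side of (7).

Outside $\mathcal G$ we use $\rho(\pi)\le\|\pi\|$, which holds because the zero problem lies in $bd(\Pi_s)$. By the Cauchy–Schwarz inequality, the contribution is at most $Ce^{-25K^2}$. On the other hand, (5) gives $\bar p\,\tau^{4+2j}\ge K^{-6}e^{-18K^2}/C$. This proves (7).

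*Step* 5: *lower estimate.* Let $0<r\le\tau^2$. On $\mathcal G_0$, consider the event
$$-\alpha_1\in(0,r],\qquad\alpha_2\in[\tau,2\tau],\qquad-\beta_1\in[\tau,2\tau],$$
$$\beta_2\le1,\qquad0<\beta_3\le1,\qquad\alpha_3\ge\omega,\qquad\alpha_4\ge0,\qquad\beta_4\le0,$$
where the last two conditions apply only if (R4) is present.

On the box described by the first line, the conditional density is at least $p/C$, since $\omega\tau=\sigma^2$ and $\tau\le\sigma$. Each condition in the second line has conditional probability at least $1/3$. For $\alpha_4$ this uses $w^2=o(\sigma)$, which holds when (R4) is present. By independence, the event has probability at least $\bar p\,\tau^2r/C$.

On this event, $x^*:=\beta_1/\alpha_1\ge1/\tau$, and the point with $x_1=x^*$ and $\eta=0$ is feasible. By (R1) and (R3) the feasible set is bounded, so $\pi\in\Pi_s$. Raising $\alpha_1$ to zero makes the problem unbounded, so $\rho(\pi)\le r$. Hence
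$$\mathbb P(\pi\in\Pi_s,\ \rho\le r)\ge\bar p\,\tau^2r/C,\qquad0<r\le\tau^2. \tag{8}$$

Dividing (8) by (7) with $j=0$, and using monotonicity in $r$, gives $\mathbb P(\rho\le r\mid\Pi_s)\ge\min\{1,r/\tau^2\}/C$ for all $r>0$. Dividing (7) with $j=1$ by (8) with $r=\tau^2$ gives $\mathbb E[\rho\mid\Pi_s]\le C\tau^2$. Since $\tau^{-2}\ge\Theta/C$, the proof is complete. □

**7. The unconditioned and the centered cases.** Dunagan, Spielman, and Teng [7] proved that the expected logarithm of Renegar's condition number under Gaussian perturbations is $O(\ln(mn/\sigma))$. Bürgisser and Amelunxen [2] obtained smoothed estimates for homogeneous feasibility problems under more general laws. Neither result is conditioned on solvability.

The idea in [7] of using Ball's bound [1] on the Gaussian surface area of convex sets gives a direct comparison with Theorem 1. Given $\pi'$, the fiber coordinate $p$ has independent normal entries with variances $\sigma^2/(m+1)$ or $\sigma^2/m$. By (2), the event $\rho\le r$ places $p$ within $r$ of the boundary of one of two convex sets. Then [7, Lem. 2.1.7] yields
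$$\mathbb P(\rho\le r)\le Cm^{1/2}n^{1/4}\,r/\sigma .$$
The passage from $\sigma^{-1}$ to $\Theta$ is therefore due to the conditioning alone.

For centered Gaussian data, Cheung and Cucker [5], [6] studied a condition number of solvable programs based on the distance to a change of optimal basis. In [6] they bounded its expected logarithm by a constant times the logarithm of the problem size; see also [3]. Their distance is at most the distance to unsolvability, so our lower bound on the tail also applies to it. We claim no upper bound for their condition number.

Two devices in our proofs have precedents. Comparing Gaussian densities at nearby points is standard in smoothed analysis [13]. Step 1 of Theorem 3 is a correction that enforces prescribed primal and dual solutions, of the kind studied in [8].

For $n\ge2$ and $m\ge n+3$, Theorem 1 determines the worst-case dependence on $r$, $\Delta$, and small $\sigma$. We have not determined the best dependence on $m$ and $n$.

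## REFERENCES

[1] K. BALL, *The reverse isoperimetric problem for Gaussian measure*, Discrete Comput. Geom., 10 (1993), pp. 411–420.

[2] P. BÜRGISSER AND D. AMELUNXEN, *Robust smoothed analysis of a condition number for linear programming*, Math. Program., 131 (2012), pp. 221–251.

[3] P. BÜRGISSER AND F. CUCKER, *Condition: The Geometry of Numerical Algorithms*, Springer, Heidelberg, 2013.

[4] M. J. CÁNOVAS, M. A. LÓPEZ, J. PARRA, AND F. J. TOLEDO, *Distance to solvability/unsolvability in linear optimization*, SIAM J. Optim., 16 (2006), pp. 629–649.

[5] D. CHEUNG AND F. CUCKER, *Solving linear programs with finite precision: I. Condition numbers and random programs*, Math. Program., 99 (2004), pp. 175–196.

[6] D. CHEUNG AND F. CUCKER, *Solving Linear Programs with Finite Precision: III. Sharp Expectation Bounds*, arXiv:1105.2169, 2011.

[7] J. DUNAGAN, D. A. SPIELMAN, AND S.-H. TENG, *Smoothed Analysis of Renegar's Condition Number for Linear Programming*, arXiv:cs/0302011, 2003.

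[8] V. I. EROKHIN, *Matrix correction of a dual pair of improper linear programming problems*, Zh. Vychisl. Mat. Mat. Fiz., 47 (2007), pp. 587–601.

[9] F. ORDÓÑEZ AND R. M. FREUND, *Computational experience and the explanatory value of condition measures for linear optimization*, SIAM J. Optim., 14 (2003), pp. 307–333.

[10] J. RENEGAR, *Some perturbation theory for linear programming*, Math. Program., 65 (1994), pp. 73–91.

[11] J. RENEGAR, *Linear programming, complexity theory and elementary functional analysis*, Math. Program., 70 (1995), pp. 279–351.

[12] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis: Motivation and discrete models*, in Algorithms and Data Structures, Lecture Notes in Comput. Sci. 2748, Springer, Berlin, 2003, pp. 256–270.

[13] D. A. SPIELMAN AND S.-H. TENG, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.
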